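# Relaxing Second-Stage Integrality at Fractional Routings in Vehicle Routing with Synchronized Visits: A Sharp Cube-Root Error Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hashemi Doulabi, Pesant, and Rousseau (2020) showed that the second stage of their model for vehicle routing with synchronized visits and stochastic times can be solved as a linear program when the first-stage solution is integer. This paper extends their result to fractional first-stage solutions. We measure a routing by its spread $\delta$, the largest fractional flow between one customer and one group of customers joined by arcs of value one. The spread is zero for integer routings, and it can be small even when all flow between customers is fractional. We assume that there are no capacity or fleet-size limits and that fractionally routed vehicle types can serve their customers directly from the depot. We prove that, in each scenario, every solution of the linear relaxation can be rounded to a random integer solution that preserves each customer's start-time distribution and uses $O(\delta^{1/3})$ additional vehicles per visit in expectation. The constant does not depend on the customers, vehicle types, durations, or time slots, and the exponent $1/3$ is best possible. With an error of $O(\delta^{1/4})$ per visit, the rounded solutions of any number of scenarios can be given the same expected first stage. This bounds the gap between the linear programming and Lagrangian bounds. For integer routings, departure times can also be relaxed without loss.

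**Keywords:** vehicle routing with synchronized visits • two-stage stochastic integer programming • time-indexed formulations • randomized rounding

## 1. Introduction

In a vehicle routing problem with synchronized visits (VRPS), some customers can be served only when vehicles of several types are present together (Bredström and Rönnqvist 2008, Drexl 2012). Exact methods for deterministic versions include those of Dohn, Rasmussen, and Larsen (2011) and van Montfort, Leitner, and Paradiso (2026). Hashemi Doulabi, Pesant, and Rousseau (2020), hereafter HPR, introduced the version with stochastic travel and service times and applied it to home healthcare and operating rooms. Their central result, theorem 3, is that their time-indexed second stage can be relaxed to a linear program when routes and departure times are integer and free of subtours. It does not address the fractional first-stage solutions that determine the bounds in a branch-and-cut algorithm.

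When precedence relations are fixed, the integrality of time-indexed scheduling polytopes is classical. Möhring et al. (2001, 2003) review its history and its connection with minimum cuts. When the routing is fractional, the proper benchmark for the linear relaxation of a scenario is the convex hull of its integer solutions. These hulls yield the Lagrangian bound of Carøe and Schultz (1999), and cuts for them are generally obtained by solving integer programs (Chen and Luedtke 2022).

Another line of work shows that some relaxations become exact in a limit. Bramel and Simchi-Levi (1997) proved this for the set covering formulation of routing with time windows and randomly drawn customers. In hypergraphs with edges of bounded size, fractional matchings that put little weight on each pair of vertices can be rounded with vanishing loss (Frankl and Rödl 1985, Kahn 1996). These results treat routes or edges as objects that can be selected separately. Synchronization, however, can link any number of routes.

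To our knowledge, no earlier result bounds the loss from relaxing the synchronized second stage at a fractional routing. Under the assumptions of Sections 2 and 3, our contributions are the following.

- We show that a solution of the linear relaxation with spread $\delta$ can be moved into the integer hull of its scenario by adding $O(\delta^{1/3})$ vehicles per visit, with an absolute constant. The case $\delta=0$ gives the exactness of the subproblem of HPR.
- We show that the exponent $1/3$ cannot be improved, even with two vehicle types and the cost structure of HPR.
- We treat any number of scenarios together. For integer routings, all other variables can be relaxed. For fractional routings, we bound the gap between the linear programming and Lagrangian bounds.

The rounding combines standard quantile rounding with the linear grouping idea of Fernandez de la Vega and Lueker (1981). The main new tool is a random matching lemma. It is an analogue, for arbitrary bipartite graphs and dependent labels, of the up-right matching theorem for random points in a square (Rhee and Talagrand 1988, Leighton and Shor 1989).

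Section 2 recalls the model, and Section 3 defines the spread. Section 4 presents the main theorem, and Section 5 shows that it is tight. Section 6 treats several scenarios, and Section 7 concludes. Theorem 1 is proved in the text, and the lemmas and remaining theorems are proved in the appendix.

## 2. Problem Definition and Model

Vehicles of several types leave a depot, indexed by 0. Each customer needs one vehicle of each type in a given nonempty set, and these vehicles start the service together. The number of vehicles is a decision and has no upper limit. As in the two healthcare applications of HPR, there are no capacity constraints. Until Section 6, we consider one scenario and omit its index.

**Table 1.** Notation

| Notation | Description |
|---|---|
| $\mathcal I_r$, $\mathcal A_r$ | Customers and allowed arcs of vehicle type $r$ |
| $\nu$ | Number of visits, that is, of pairs $(r,i)$ with $i\in\mathcal I_r$ |
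| $\mathcal T_i$ | Finite set of admissible start slots of customer $i$ |
| $\mathcal T^{dep}_{rj}$ | Admissible departure slots from the depot toward $j$ |
| $\mathcal T^{ret}_{ri}$ | Slots of $\mathcal T_i$ that allow a direct return to the depot |
| $d_{rij}$ | Service time at $i$ plus travel time to $j$; positive between customers |
| $x_{rij}$ | 1 if a type $r$ vehicle uses arc $(i,j)$ |
| $y_{rjt}$ | 1 if a type $r$ vehicle leaves the depot for $j$ at slot $t$ |
| $u_{rijt}$ | 1 if a type $r$ vehicle starts at $i$ at slot $t$ and goes next to $j$ |
| $v_{it}$ | 1 if the service of $i$ starts at slot $t$ |
| $z_{rit}$ | Abbreviation for $u_{ri0t}$ |

The index $t$ of $u_{rijt}$ ranges over $\mathcal T^{dep}_{rj}$ if $i=0$, over $\mathcal T^{ret}_{ri}$ if $j=0$, and over $\mathcal T_i$ otherwise. The first-stage variables are $x$ and $y$. Let $\mathcal P$ be the polytope of nonnegative points $\pi=(x,y,u,v)$ that satisfy

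$$\sum_j x_{rij}=\sum_j x_{rji}=1 \qquad i\in\mathcal I_r \tag{1}$$

$$\sum_t u_{rijt}=x_{rij}\qquad (i,j)\in\mathcal A_r \tag{2}$$

$$u_{r0jt}=y_{rjt}\qquad (0,j)\in\mathcal A_r,\ t\in\mathcal T^{dep}_{rj} \tag{3}$$

$$\sum_j u_{rijt}=v_{it}\qquad i\in\mathcal I_r,\ t\in\mathcal T_i \tag{4}$$

$$\sum_i\ \sum_{s:\,s+d_{rij}\le t}u_{rijs}\ \ge\ \sum_{s\le t}v_{js}\qquad j\in\mathcal I_r,\ t\in\mathcal T_j \tag{5}$$

for every type $r$. Constraints (2)–(5) are those of the subproblem of HPR, with (5) being their improved no-overlap constraint. By (1), (2), and (4), each $v_{i\cdot}$ is a probability vector.

The integer points of $\mathcal P$ are the synchronized routings together with their schedules. They have no subtours because durations between customers are positive. We denote their convex hull by $\mathcal H$. Valid inequalities and preprocessing shrink $\mathcal P$ without changing $\mathcal H$, so our upper bounds remain true in their presence.

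We allow any cost of the form

$$c(\pi)=\sum c^x_{rij}x_{rij}+\sum c^y_{rjt}y_{rjt}+\sum c^v_{it}v_{it}+\sum c^z_{rit}z_{rit}. \tag{6}$$

This covers the fixed, travel, delay, and overtime costs of HPR. It also covers their waiting cost, because the waiting time of a vehicle is its return time minus its departure time and the durations of its arcs.

## 3. Fractional Routings

Fix $\pi\in\mathcal P$. An arc $(r,i,j)$ between two customers is a *unit arc* if $x_{rij}=1$ and a *fractional arc* if $0<x_{rij}<1$. The *groups* are the connected components of the undirected graph on the customers formed by the unit arcs of all types. Let $x^\circ$ equal $x$ on fractional arcs and zero elsewhere. The *spread* of $x$ is

$$\delta=\max_{r,\,i,\,G}\ \max\Big\{\sum_{j\in G}x^\circ_{rij},\ \sum_{j\in G}x^\circ_{rji}\Big\},$$

where $G$ ranges over all groups, including the group of $i$.

We have $0\le\delta\le1$, and $\delta=0$ exactly when $x$ is integer. If there are no unit arcs, then $\delta$ is the largest value of an arc between customers. A routing with small spread can therefore be far from every integer routing. In the operating room application, the groups are the surgeons' lists whenever no room arc between surgeries has value one.

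We assume the following throughout. It imposes nothing when $x$ is integer.

**Assumption 1 (direct service).** If type $r$ has a fractional arc, then every $i\in\mathcal I_r$ satisfies $(0,i),(i,0)\in\mathcal A_r$, $\ 0\in\mathcal T^{dep}_{ri}$, $\ d_{r0i}\le\min\mathcal T_i$, and $\mathcal T^{ret}_{ri}=\mathcal T_i$.

Under this assumption, an arc $(i,j)$ of such a type can be replaced by a return from $i$ and a new vehicle that leaves for $j$ at slot 0. No start time changes.

Let $\Delta\ge0$ be a vector supported on the fractional arcs. We call $\pi'\in\mathcal P$ a *$\Delta$-split* of $\pi$ if

- $v'=v$ and $z'\ge z$;
- $x'_{rij}=x_{rij}-\Delta_{rij}$ on arcs between customers; and
- $y'_{rj0}=y_{rj0}+\sum_i\Delta_{rij}$, while $y'_{rjt}=y_{rjt}$ for $t\ne0$.

A $\Delta$-split uses $\|\Delta\|_1$ more vehicles than $\pi$. Let $\Gamma$ be the largest cost of one replacement, that is, the maximum of zero and the numbers

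$$c^x_{ri0}+c^z_{rit}+c^x_{r0j}+c^y_{rj0}-c^x_{rij}$$

over fractional arcs $(r,i,j)$ and slots $t\in\mathcal T_i$. By (1) and (2), we have $\sum_t(z'_{rit}-z_{rit})=\sum_j\Delta_{rij}$. Hence every $\Delta$-split satisfies

$$c(\pi')\le c(\pi)+\Gamma\|\Delta\|_1. \tag{7}$$

## 4. Relaxation of Integrality at Fractional Routings

We first round the start times and then rebuild the routes by a matching. All constants hidden in $O(\cdot)$ are absolute.

### 4.1. Start Times

For $\alpha\in(0,1]$, let $S_i(\alpha)=\min\{t:\sum_{s\le t}v_{is}\ge\alpha\}$. If $\alpha$ is uniform, then $S_i(\alpha)$ has distribution $v_{i\cdot}$. The next lemma is the usual argument for fixed precedence relations.

**Lemma 1.** *If $(r,i,j)$ is a unit arc, then $S_i(\alpha)+d_{rij}\le S_j(\alpha)$. If $x_{r0j}=1$, the same inequality holds for $i=0$, with the $\alpha$-quantile of $y_{rj\cdot}$ in place of $S_i(\alpha)$.*

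### 4.2. A Random Matching Problem

The following maximal inequality has no dependence on $B$, because its test function is monotone.

**Lemma 2.** *Let $(Z_G)$ be a finite family of independent nonnegative random vectors in $\mathbb R^B$, with $\|Z_G\|_1\le M$ and $\sum_G E\|Z_G\|_1\le1$. Let $g:\{1,\dots,B\}\to[0,1]$ be a random nonincreasing function, which may depend on these vectors. Then*

$$E\sum_G\sum_s g(s)\big(Z_G(s)-EZ_G(s)\big)\le4\sqrt M.$$

Consider a finite bipartite multigraph with $N$ nodes, called *tails* on one side and *heads* on the other. The nodes are partitioned into groups, which may contain both tails and heads. Every edge joins two different groups.

Each node $k$ has a random label $\ell_k$ that is uniform on $\{1,\dots,B\}$. The label vectors of different groups are independent, whereas dependence within a group is arbitrary. An edge $e$ with tail $i$ and head $j$ has a mass $f_e\ge0$, a threshold $a_e$ at $i$, and a threshold $b_e$ at $j$, both in $\{1,\dots,B\}$. It is *open* if $\ell_i\le a_e$ and $\ell_j\le b_e$.

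**Lemma 3.** *Suppose that*

*(a) at each node, the edges with any given threshold at that node have total mass at most $1/B$; and*

*(b) the edges between any node and any group have total mass at most $B^{-3}$.*

*Then there is a randomized rule that, given the labels, selects a matching $\mu$ of open edges such that*

$$\Pr(e\in\mu)\le f_e\ \text{ for all } e,\qquad E|\mu|\ge\sum_e f_e-O(N/B).$$

A direct approach would use only the edges whose labels equal their thresholds. The load of a node can then fluctuate by order $B^{-1/2}$, which is too large. The proof instead shows that the dual prices of the matching problem are, on average, almost monotone in the labels. By Lemma 2, most of the fluctuation cancels against such prices.

### 4.3. Main Theorem

**Theorem 1.** *There is an absolute constant $C$ with the following property. If $\pi\in\mathcal P$ has spread $\delta$ and Assumption 1 holds, then $\mathcal H$ contains a $\Delta$-split of $\pi$ with*

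$$\|\Delta\|_1\le C\,\delta^{1/3}\nu .$$

**Proof.** We construct a random integer point of $\mathcal P$ whose mean is the required split.

*Step 1: Start times.* Draw an independent uniform $\alpha_G\in(0,1]$ for each group $G$, and put $S_i=S_i(\alpha_G)$ for $i\in G$. By Lemma 1, these times respect every unit arc.

*Step 2: Depot arcs.* Fix $(r,j)$, and consider the arrival distribution that puts mass $u_{rijs}$ at time $s+d_{rij}$, where $i$ may be the depot. By (5), it is stochastically no later than $v_{j\cdot}$. Coupling the two distributions by quantiles gives numbers $\phi_{rij}(s,t)\ge0$, vanishing unless $s+d_{rij}\le t$, such that

$$\sum_t\phi_{rij}(s,t)=u_{rijs},\qquad \sum_{i,s}\phi_{rij}(s,t)=v_{jt}.$$

Given the start times, make the following choices independently. If $S_i=s$, send the type $r$ vehicle from $i$ to the depot with probability $z_{ris}/v_{is}$. If $S_j=t$, let the type $r$ vehicle of $j$ come from the depot with departure slot $s$ with probability $\phi_{r0j}(s,t)/v_{jt}$. These choices reproduce $z$ and $y$ in expectation.

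If $\delta=0$, the unit arcs and these depot arcs form a complete solution, and the theorem holds with $\Delta=0$. Assume now that $\delta>0$, and let $B=\lfloor\delta^{-1/3}\rfloor$.

*Step 3: Labels.* Create a tail for each $(r,i)$ with an outgoing fractional arc and a head for each $(r,j)$ with an incoming fractional arc. There are $N\le2\nu$ nodes, and each inherits the group of its customer. A node is *free* if Step 2 gave it no depot arc. Every other departure from or arrival at a customer already has a unit arc or a depot arc.

For a tail $(r,i)$, the event that it is free and $S_i=s$ has probability $\sum_{j\ne0}\sum_t\phi_{rij}(s,t)$. Place intervals of these lengths consecutively in $(0,1]$, starting from the left, in increasing order of $s$. The remaining interval on the right corresponds to the event that the tail is not free. Draw $\lambda$ uniformly from the interval of the event that occurred. Then $\lambda$ is uniform on $(0,1]$, and we give the tail the label $\lceil B\lambda\rceil$.

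For a head $(r,j)$, do the same with the probabilities $\sum_{i\ne0}\sum_s\phi_{rij}(s,t)$, placed in *decreasing* order of $t$. The label vectors of different groups are independent.

*Step 4: Edges.* Subdivide these intervals into pieces of lengths $\phi_{rij}(s,t)$. Each such term on a fractional arc then owns one piece at its tail and one piece of equal length at its head. Identify the two pieces by translation. Cut them further so that each resulting piece lies in one cell $((a-1)/B,a/B]$ at its tail and one cell $((b-1)/B,b/B]$ at its head.

Discard the pieces with $a=1$ or $b=1$, whose total length is at most $N/B$. Also discard those with both ends in one group, whose total length is at most $\delta N$. Each remaining piece becomes an edge with thresholds $a-1$ and $b-1$ and with mass equal to its length. Condition (a) of Lemma 3 holds by construction, and condition (b) holds because $\delta\le B^{-3}$.

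Suppose that an edge arising from $\phi_{rij}(s,t)$ is open. At both ends, $\lambda$ then lies to the left of the piece. Thus both nodes are free, $S_i\le s$, and $S_j\ge t$. It follows that $S_i+d_{rij}\le S_j$.

*Step 5: Routes.* Add the arcs of the matching given by Lemma 3. Send every free unmatched tail to the depot, and serve every free unmatched head by a vehicle that leaves at slot 0. Assumption 1 permits both operations. Each visit now has one incoming and one outgoing arc, and all arcs respect the start times. We have therefore obtained an integer point of $\mathcal P$.

Its mean preserves $v$ and the unit arcs. A fractional arc is used with probability at most the total mass of its edges, which is at most $x_{rij}$. Write this probability as $x_{rij}-\Delta_{rij}$. By (1), the added departures toward $(r,j)$ have expectation $\sum_i\Delta_{rij}$, and the added returns only increase $z$. The mean is thus a $\Delta$-split, and

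$$\|\Delta\|_1\le N/B+\delta N+O(N/B)=O(\delta^{1/3}\nu).\qquad\square$$

Once start times are fixed, the cheapest compatible routes are found by one bipartite matching problem per vehicle type. They cost no more than the routes of Step 5, so (7) gives the following algorithmic form.

**Corollary 1.** *Under Assumption 1, drawing start times as in Step 1 and choosing the cheapest compatible routes gives an integer solution of expected cost at most $c(\pi)+C\Gamma\delta^{1/3}\nu$. In particular, with one scenario, relaxing the integrality of both stages lowers the optimal value by at most $C\Gamma\delta^{1/3}\nu$, where $\delta$ and $\Gamma$ refer to any optimal solution of the relaxation.*

For $\delta=0$, Theorem 1 shows that the subproblem of HPR is exact for every cost (6), without a separate hypothesis on subtours. HPR state their theorem for the weaker no-overlap constraint whose right-hand side is $v_{jt}$. For integer $(x,y)$, that version follows by starting each customer at the first slot in the support of $v_{i\cdot}$, since their costs are nondecreasing in the start times.

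## 5. Tightness of the Error Bound

**Theorem 2.** *For every integer $n\ge1$, there is an instance with two vehicle types and a point $\pi\in\mathcal P$ of spread $\delta=1/(8n^3)$ with the following properties. Assumption 1 holds, the only costs are nonnegative fixed, travel, and waiting costs, $\Gamma=3$, and every integer solution costs at least*

$$c(\pi)+\Gamma\delta^{1/3}\nu/96 .$$

*Consequently, every $\Delta$-split of $\pi$ in $\mathcal H$ has $\|\Delta\|_1\ge\delta^{1/3}\nu/96$.*

The worst-case error per visit in Theorem 1 is therefore of order exactly $\delta^{1/3}$. As in the operating room application, one vehicle type in these instances follows fixed sequences, and only the other type has routing choices.

## 6. Several Scenarios

Each scenario $\omega$ now has its own durations, start slots, and costs, and hence its own polytopes $\mathcal P_\omega$ and $\mathcal H_\omega$. The first stage $(x,y)$ is common to all scenarios.

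### 6.1. Integer Routings

**Theorem 3.** *For integer $x$, the set of points $(y,(u_\omega,v_\omega)_\omega)$ with $(x,y,u_\omega,v_\omega)\in\mathcal P_\omega$ for all $\omega$ is empty or has only integer vertices.*

This is the class of polytopes discussed by Möhring et al. (2001), applied to all scenarios at once. It shows that the departure variables, which HPR keep binary, may also be continuous.

### 6.2. Fractional Routings

In Theorem 1, the vector $\Delta$ may depend on the scenario. The next theorem removes this dependence, with a smaller exponent and a small change in $v$.

**Theorem 4.** *Let $\pi_\omega\in\mathcal P_\omega$ be points with a common first stage of spread $\delta$, and let Assumption 1 hold in every scenario. Then there are points $\tilde\pi_\omega\in\mathcal H_\omega$ with a common first stage such that, for every $\omega$, the $(x,y,v,z)$ parts of $\pi_\omega$ and $\tilde\pi_\omega$ are at $\ell_1$ distance $O(\delta^{1/4}\nu)$.*

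Let LP be the minimum expected cost over points of the polytopes $\mathcal P_\omega$ with a common first stage. Let LD be the corresponding minimum over the hulls $\mathcal H_\omega$, which is the Lagrangian bound of Carøe and Schultz (1999). Suppose that $\Lambda$ bounds the absolute values of the coefficients in (6) in all scenarios. If an optimal solution for LP has spread $\delta$ and satisfies Assumption 1, then Theorem 4 gives

$$\mathrm{LP}\le\mathrm{LD}\le\mathrm{LP}+O(\Lambda\delta^{1/4}\nu).$$

No family of cuts valid for the individual hulls $\mathcal H_\omega$ can raise the bound by more than this, whatever the number of scenarios. The comparison is with LD and not with the two-stage integer optimum, because the rounded routings agree across scenarios only in expectation.

## 7. Conclusion

We extended the relaxation theorem of HPR from integer to fractional routings. Without capacity or fleet-size limits, and with direct service, the worst-case error in one scenario is $\Theta(\delta^{1/3})$ vehicles per visit, however fine the time grid is.

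The bounds are informative when the spread is small. We have neither optimized the constants nor measured the spread on healthcare instances. The instances of Theorem 2 have large groups, so a better exponent may hold for groups of bounded size. We also do not know whether the exponent $1/4$ in Theorem 4 is optimal.

## Appendix

### A.1. Proof of Lemma 1

For a unit arc, constraints (1), (2), and (4) give $u_{rijs}=v_{is}$, and no other type $r$ arc into $j$ carries flow. Constraint (5) at $t=S_j(\alpha)$ then gives

$$\sum_{s\le S_j(\alpha)-d_{rij}}v_{is}\ge\alpha,$$

which is the claim. If $x_{r0j}=1$, use (3) in place of (4). □

### A.2. Proof of Lemma 2

Every possible $g$ is a convex combination of the indicators of $\{1,\dots,t\}$, $0\le t\le B$. By symmetrization with independent uniform signs $\epsilon_G$, the expectation in the lemma is at most

$$2E\max_t\sum_G\epsilon_G\sum_{s\le t}Z_G(s).$$

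Given the vectors, draw independent indices $\tau_G$ with distributions $Z_G/\|Z_G\|_1$, choosing arbitrarily for zero vectors. By Jensen's inequality, the last expression is at most

$$2E\max_t\sum_G\epsilon_G\|Z_G\|_1\mathbf 1_{\{\tau_G\le t\}}.$$

Condition on the vectors and indices, and order the terms by $\tau_G$. The sums are then values of a martingale. Doob's $L^2$ inequality bounds the expression by $4E(\sum_G\|Z_G\|_1^2)^{1/2}\le4\sqrt M$. □

### A.3. Proof of Lemma 3

*Step 1: Reduction to weighted matchings.* The vectors $(\Pr(e\in\mu))_e$ attainable by randomized rules form a polytope $\mathcal K$. It is down-closed in the nonnegative orthant, because selected edges can be deleted at random. For $w\in[0,1]^{\text{edges}}$, let $\mathrm{opt}(w)$ be the maximum weight of a matching of open edges. The minimax theorem gives

$$\max_{p\in\mathcal K}\sum_e\min\{p_e,f_e\}=\min_w\Big(E\,\mathrm{opt}(w)+\sum_e(1-w_e)f_e\Big).$$

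It therefore suffices to prove, for each fixed $w$, that

$$E\,\mathrm{opt}(w)\ge\sum_ew_ef_e-O(N/B). \tag{8}$$

*Step 2: Separating tails from heads.* Color each group red or blue independently and uniformly. Double the mass of every edge whose ends have different colors, and delete the other edges. Expected masses do not change.

The new mass at a given node and threshold has mean at most $1/B$. Its variance is the sum over groups of the squared original masses, which is at most $B^{-4}$ by (a) and (b). Its expected excess over $1/B$ is thus at most $B^{-2}$. Removing all $NB$ excesses restores (a) at an expected loss of at most $N/B$.

Fix a coloring for which $\sum_ew_ef_e$ decreases by at most $N/B$ overall. The graph splits into two node-disjoint parts, one with red tails and blue heads and one with blue tails and red heads. It suffices to prove (8) for each part. We may therefore assume that no group contains both a tail and a head, with (b) replaced by the bound $\beta=2B^{-3}$.

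*Step 3: Dual prices.* By duality for bipartite matching, we can choose for each labeling prices $q_k\in[0,1]$ such that $\sum_kq_k=\mathrm{opt}(w)$ and $q_i+q_j\ge w_e$ for every open edge $e=(i,j)$. We may assume that

$$E\sum_kq_k\le\sum_ew_ef_e, \tag{9}$$

since otherwise (8) holds.

For $e=(i,j)$, let $X_e=B\,\mathbf 1_{\{\ell_i=a_e\}}$ and $Y_e=B\,\mathbf 1_{\{\ell_j=b_e\}}$. These variables are independent with mean one, and $e$ is open when both are positive. Hence

$$\sum_ew_ef_e\le E\sum_{e=(i,j)}f_eX_eY_e(q_i+q_j). \tag{10}$$

For a tail $i$, define

$$\rho_i(s)=B\sum_{e\ni i:\,a_e=s}f_e(Y_e-1).$$

By (a), we have $\sum_{e\ni i}f_eX_eY_e\le1+\rho_i(\ell_i)$. We will prove that

$$\sum_{\text{tails } i}E[q_i\rho_i(\ell_i)]\le O(N/B). \tag{11}$$

The hypotheses are symmetric in tails and heads, so (10), (11), and the counterpart of (11) for heads imply (8).

Let $\mathcal F$ be generated by all head labels. The numbers $\rho_i(s)$ are $\mathcal F$-measurable. For tails $i$ and heads $j$, put

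$$\bar q_i(s)=E[q_i\mid\mathcal F,\ell_i=s],\qquad \bar q_j=E[q_j\mid\mathcal F].$$

For a family of random functions $h_i(s)$ indexed by the tails, write $\langle h\rangle=\frac1B\sum_i\sum_sE\,h_i(s)$. The left-hand side of (11) equals $\langle\bar q\rho\rangle$.

*Step 4: The prices are almost monotone.* Let $K=\lceil B^{1/4}\rceil$ and $\kappa=K/B$, so that $B^{-3/4}\le\kappa\le2B^{-3/4}$ and $\kappa\le1$. For $s\ge K$, let $g_i(s)$ be the $K$th smallest of $\bar q_i(1),\dots,\bar q_i(s)$. For $s<K$, let $g_i(s)=1$. The function $g_i$ is nonincreasing, $\mathcal F$-measurable, and valued in $[0,1]$. We claim that

$$\langle|\bar q-g|\rangle=O(NB^{-3/4}). \tag{12}$$

For each $\theta\in[0,1]$, fewer than $K$ indices satisfy $\bar q_i(s)\le\theta<g_i(s)$. Integration over $\theta$ gives

$$\langle(g-\bar q)^+\rangle\le\kappa N. \tag{13}$$

For the other direction, take a head $j$ and a group $G$ of tails with label vector $\ell_G$. Let $\sigma_{jG}^2$ be the variance of $E[q_j\mid\mathcal F,\ell_G]$ conditional on $\mathcal F$. The tail groups are independent given $\mathcal F$, so Bessel's inequality gives $\sum_G\sigma^2_{jG}\le1$.

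Every edge $e=(i,j)$ with $i\in G$ and $\ell_j\le b_e$ satisfies

$$w_e\le g_i(a_e)+\bar q_j+\sigma_{jG}/\sqrt\kappa. \tag{14}$$

This is immediate if $a_e<K$. Otherwise, choose an $\mathcal F$-measurable set $J$ of $K$ indices $s\le a_e$ with $\bar q_i(s)\le g_i(a_e)$. Given $\mathcal F$, the event $\ell_i\in J$ has probability $\kappa$, and $e$ is open on this event. The conditional mean of $q_i$ on it is at most $g_i(a_e)$. By the Cauchy–Schwarz inequality, that of $q_j$ is at most $\bar q_j+\sigma_{jG}/\sqrt\kappa$. This proves (14).

Let $W_e=\kappa^{-1}\mathbf 1_{\{b_e-K<\ell_j\le b_e\}}$. Multiply (14) by $f_eW_e$, sum over the edges, and take expectations. We bound the four resulting terms.

- We have $EW_e\le1$, with equality if $b_e\ge K$. By (a), the edges with $b_e<K$ have total mass at most $\kappa N$. The left-hand side is thus at least $\sum_ew_ef_e-\kappa N$.
- For a tail $i$, apply Lemma 2 to the vectors whose $s$th coordinate is the sum of $f_eW_e$ over the edges with $a_e=s$ between $i$ and one group of heads. Here $M=\beta/\kappa$. Together with (a), this bounds the terms in $g$ by $\langle g\rangle+4N\sqrt{\beta/\kappa}$.
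- By (a), every head has $\sum_{e\ni j}f_eW_e\le1$. The terms in $\bar q_j$ therefore sum to at most $\sum_{\text{heads }j}Eq_j$.
- At a head, the weight $\sum f_eW_e$ coming from one group is at most $\beta/\kappa$, and these weights sum to at most one. By Cauchy–Schwarz, the terms in $\sigma$ sum to at most $N\sqrt\beta/\kappa$.

Since $\langle\bar q\rangle=\sum_{\text{tails }i}Eq_i$, these bounds and (9) give

$$\langle\bar q-g\rangle\le N\big(\kappa+4\sqrt{\beta/\kappa}+\sqrt\beta/\kappa\big)=O(NB^{-3/4}).$$

Together with (13), this proves (12).

*Step 5: Conclusion.* We have $\langle g\rho\rangle=\sum_iE\sum_{e\ni i}g_i(a_e)f_e(Y_e-1)$. Applying Lemma 2 as above, with $Y_e$ in place of $W_e$ and $M=\beta B$, gives

$$\langle g\rho\rangle\le4N\sqrt{\beta B}=O(N/B).$$

Next, $\rho_i(s)$ is the centered sum of independent nonnegative variables, one for each group of heads. Each is at most $B^2\beta=2/B$, and their means sum to at most one. Hence

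$$E\rho_i(s)^4\le3(2/B)^2+(2/B)^3=O(B^{-2}).$$

Since $|\bar q-g|\le1$, Hölder's inequality and (12) give

$$\langle(\bar q-g)\rho\rangle\le\langle|\bar q-g|\rangle^{3/4}\langle\rho^4\rangle^{1/4}=O(NB^{-9/16-1/2})=O(N/B).$$

Adding the two bounds proves (11). □

### A.4. Proof of Theorem 2

*The instance.* Let $m=8n^3$, $L=m^{m-1}$, and $H=L+m$. The customers are the $m^m$ points $\xi$ of the grid $\{0,\dots,m-1\}^m$, its $m^m$ axis-parallel lines, and $m$ final customers $o_1,\dots,o_m$. Lines need types 1 and 2, points need type 2, and final customers need type 1. Thus $\nu=3m^m+m\le4m^m$.

For a line $l$, let $g=g(l)$ be its direction. Number the lines of each direction by $k(l)=1,\dots,L$. The start slots of $l$ are $k(l),\dots,k(l)+m-1$. Points and final customers have earliest start time $H$, and the horizon ends at $H+1$. Service times are zero and all depot arcs take one slot, so these customers start exactly at $H$.

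For each $g$, the type 1 arcs form one route that visits the lines of direction $g$ in order and then $o_g$. Each of these arcs takes one slot, and the departure slot is some $\tau_g\in\{0,\dots,m-1\}$. The vehicle waits $m-1-\tau_g$ slots in total, at a cost of $L/m$ per slot.

Type 2 has all depot arcs, may depart from slot 0 onward, and has a fixed cost of 3 per vehicle. It also has an arc $(l,\xi)$ for each $\xi\in l$, with duration $H-k(l)-\xi_g\ge1$ and cost $\xi_g/m$. There are no other arcs or costs.

*The fractional point.* Make each $\tau_g$ and the start slot of each line uniform. Send one type 2 vehicle to each line at slot 0. For $\xi\in l$, put $u_{2l\xi t}=1/m$ at $t=k(l)+\xi_g$, and return from every point to the depot.

Each point receives one unit of flow at time $H$, and (1)–(5) hold. The groups are the type 1 routes and the single points. Each point lies on one line of each direction, so $\delta=1/m$. Assumption 1 holds, $\Gamma=3$, and

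$$c(\pi)=m^m\big(3+(m-1)/m\big).$$

*Integer solutions.* In an integer solution, the type 2 arcs match some lines to points, and a matched pair satisfies $\xi_g\ge\tau_g$. If $U$ lines are unmatched, then $U$ points are unmatched and $m^m+U$ type 2 vehicles are used. The excess $D$ of the cost over $c(\pi)$ therefore satisfies

$$D=\sum_{\text{matched}}\frac{\xi_g-\tau_g}{m}+\sum_{\text{unmatched } l}\Big(3-\frac{\tau_g}{m}\Big)\ge\sum_{\text{matched}}\frac{\xi_g-\tau_g}{m}+2U. \tag{15}$$

Let $\eta=1/(4n)$, and put $\varphi(t)=(\eta-t/m)^+$ for $t=0,\dots,m-1$. This function is at most $\eta$ and is positive on a fraction $\eta$ of its arguments. Its mean $\bar\varphi$ is thus at most $\eta^2$, and its mean square is at most $\eta^3$.

Let $t_g(\xi)=(\xi_g-\tau_g)\bmod m$, and let $h(a)=\max\{-1,\min\{1,a\}\}$. Define

$$\psi(\xi)=h\Big(\sum_g\varphi(t_g(\xi))-(m-1)\bar\varphi\Big),\qquad V_l=\sum_{g'\ne g(l)}\big(\varphi(t_{g'}(\xi))-\bar\varphi\big),$$

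where $V_l$ is the same for all $\xi\in l$. On $l$, we have $\psi(\xi)=h(V_l+\varphi(t_g(\xi)))$.

The function $h$ is nondecreasing and 1-Lipschitz, and $\varphi(t)+t/m\ge\eta$. Every matched pair therefore satisfies

$$(\xi_g-\tau_g)/m+\psi(\xi)\ge h(V_l+\eta).$$

Pair the unmatched lines and points arbitrarily. These pairs satisfy $2+\psi(\xi)\ge1\ge h(V_l+\eta)$. Moreover, each point lies on $m$ lines, so

$$\sum_\xi\psi(\xi)=\sum_l\frac1m\sum_{\xi\in l}\psi(\xi)\le\sum_l\big(h(V_l)+\bar\varphi\big).$$

Combining these inequalities with (15) gives

$$D\ge\sum_l\big(h(V_l+\eta)-h(V_l)-\eta^2\big).$$

For a uniformly random line of any fixed direction, $V_l$ is a sum of $m-1$ independent centered variables. Its variance is at most $m\eta^3=1/8$. By Chebyshev's inequality, at least half of the lines have $|V_l|\le1/2$. For these lines, $h(V_l+\eta)-h(V_l)=\eta$, and for the others the difference is nonnegative.

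Since $\eta\le1/4$ and $\eta=\delta^{1/3}/2$, we obtain

$$D\ge m^m(\eta/2-\eta^2)\ge m^m\delta^{1/3}/8\ge\Gamma\delta^{1/3}\nu/96 .$$

The statement about splits follows from (7). □

### A.5. Proof of Theorem 3

Take a point of the set and a single uniform $\alpha\in(0,1]$. Choose the $\alpha$-quantile of every $v_{i\cdot\omega}$ and of every $y_{rj\cdot}$ with $x_{r0j}=1$. Each chosen slot lies in the support of its distribution and is therefore admissible. By Lemma 1, the resulting integer solution is feasible in every scenario, and its departure times do not depend on the scenario.

The mean of this solution reproduces $y$ and $v$. It also reproduces $u$, which (2)–(4) determine linearly from $y$ and $v$ when $x$ is integer. Every point of the set is thus a convex combination of its integer points. □

### A.6. Proof of Theorem 4

For $\delta=0$, apply Theorem 1 in each scenario. Otherwise, let $B=\lfloor\delta^{-1/4}\rfloor$ and $B'=B+2\le3B$. Fix a scenario and modify the construction of Theorem 1, using this value of $B$.

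Independently, make each group *early* with probability $1/B'$, *late* with probability $1/B'$, and *ordinary* otherwise. Ordinary groups follow Steps 1–3. In an early group, each customer starts at the first slot in the support of $v_{i\cdot}$; in a late group, each starts at the last. Lemma 1 shows that unit arcs are respected.

In early and late groups, all nodes are free and depot arcs of value one are kept. A kept departure takes place at the first slot in the support of $y_{rj\cdot}$, which is feasible by Lemma 1. In an early group, tails get label 0 and heads get label $B+1$. In a late group, these values are exchanged. Every label is now uniform on $\{0,\dots,B+1\}$.

Construct the edges as in Step 4, but keep the pieces in the first cells, with threshold 0. Only the pieces with both ends in one group are discarded. Call an edge *active* if both labels equal their thresholds. The ends of an active edge are free, and its arc respects the start times.

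Give each active edge the weight $B'^2f_e$ and every other edge the weight zero. The expected weight of $e$ is then $f_e$. Let $R_k$ be the total weight at node $k$, and divide the weight of $e=(i,j)$ by $\max\{1,R_i,R_j\}$. This scaling is familiar from contention resolution (Bruggmann and Zenklusen 2022). The result is a fractional bipartite matching, and hence the mean of a random matching of active edges.

Condition on $e=(i,j)$ being active. The group of $j$ contributes at most $B'^2\delta\le9/B^2$ to $R_i$. The other groups make independent contributions, each at most $9/B^2$, whose means sum to at most $B'/B=1+2/B\le3$. Their sum has variance at most $27/B^2$, so

$$E[(R_i-1)^+\mid e\text{ active}]\le 9/B^2+2/B+\sqrt{27}/B\le17/B .$$

The same bound holds for $R_j$. Because

$$1/\max\{1,R_i,R_j\}\ge1-(R_i-1)^+-(R_j-1)^+,$$

each edge is matched with probability at least $(1-\varepsilon)f_e$, where $\varepsilon=\min\{1,34/B\}$. Delete matched edges at random to make this an equality. Complete the solution as in Step 5, and let $\tilde\pi_\omega\in\mathcal H_\omega$ be its mean.

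The vector $\tilde x$ equals one on unit arcs, $(1-\varepsilon)x$ on fractional arcs between different groups, and zero on all other arcs between customers. Constraint (1) determines its depot entries. The vector $\tilde y_{rj\cdot}$ equals $(B/B')y_{rj\cdot}$ plus the mass needed to reach the total $\tilde x_{r0j}$. This mass is placed at slot 0 if $(r,j)$ is a head, and at the first slot in the support of $y_{rj\cdot}$ if $x_{r0j}=1$. Thus $(\tilde x,\tilde y)$ does not depend on the scenario.

Finally, the entries of $x$ at any one visit change by $O(\varepsilon+\delta)$ in total. We also have $\tilde y\ge(B/B')y$, $\tilde z\ge(B/B')z$, and $\tilde v\ge(B/B')v$. At each visit, the totals of these three vectors are at most one and change by at most $\varepsilon+\delta$. The $\ell_1$ distance is therefore $O(\nu/B)=O(\delta^{1/4}\nu)$. □
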